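# On the Impossibility of Properly Learning C-Deterministic Context-free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** C-deterministic context-free languages are known to be learnable in polynomial time from membership and equivalence queries, provided that arbitrary context-free grammars may be conjectured. We show that this proviso cannot be removed, however much time is allowed. Every algorithm that learns the class must sometimes conjecture a language outside it, and must sometimes conjecture an inherently ambiguous language. Even with unrestricted conjectures, no algorithm always halts with a c-deterministic grammar for its target. We also split c-determinism into two conditions and show that, under standard cryptographic assumptions, neither alone gives polynomial time learnability.

## 1 Introduction

Angluin [1] showed that regular sets are learnable in polynomial time from a minimally adequate teacher, which answers membership and equivalence queries. Her learner is *proper*: each conjecture belongs to the class being learned.

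Yokomori [16] and Shirakawa and Yokomori [14] carried this result over to c-deterministic grammars, in which the language of a nonterminal is determined by its context. Ishizaka [10] did the same for simple deterministic grammars, and Clark [5] for congruential grammars. All of these algorithms need an *extended* teacher, which accepts arbitrary context-free grammars as conjectures. Yokomori points out this departure from Angluin's model at the end of [16]. It matters because equivalence of such conjectures is undecidable in general.

It is natural to ask whether a better algorithm could do without the extension. We prove that for c-deterministic languages no algorithm can.

1. Even from an extended teacher, no algorithm always obtains a c-deterministic grammar for a c-deterministic target (Theorem 9).
2. No recursively enumerable set of context-free grammars generates exactly the c-deterministic languages (Theorem 10).
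3. Every learner for the class sometimes conjectures a language outside the class, and sometimes an inherently ambiguous one (Theorem 11).

For this class, then, the choice of teacher makes the difference between polynomial time and uncomputability. These three results use no unproved assumption.

We also show that two natural enlargements of the class are cryptographically hard to learn even from an extended teacher (Theorems 12 and 13). One of them is the class as literally defined in [16].

## 2 Preliminaries

The empty string is $\lambda$, and $w^R$ is the reversal of $w$. For a context-free grammar (CFG) $G=(N,\Sigma,P,S)$, let $L(\alpha)$ be the set of terminal strings derivable from $\alpha$. Useless symbols are always removed. The *size* of $G$ is the total length of its rules. A grammar is in *2-standard form* if its rules have the forms $A\to a$, $A\to aB$ and $A\to aBC$.

Target languages do not contain $\lambda$, and we ignore $\lambda$ in derivatives:
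$$x\backslash L/z=\{y\in\Sigma^+\mid xyz\in L\},\qquad x\backslash L=x\backslash L/\lambda .$$
A pair $(x,z)$ of terminal strings is a *context* of $A$ if $S\Rightarrow^*xAz$.

A CFG is *self-embedding* if $A\Rightarrow^+\alpha A\beta$ for some $A$ and some nonempty $\alpha,\beta$. We use Chomsky's theorem [4]: a CFG that is not self-embedding can be effectively converted into an equivalent finite automaton.

### 2.1 C-Deterministic CFGs

Let $L=L(G)$. We call $G$

- *c-deterministic* if $x\backslash L/z=L(A)$ for every nonterminal $A$ and every context $(x,z)$ of $A$;
- *weakly c-deterministic* if every $A$ has at least one such context;
- *harmonic* if any two contexts of the same nonterminal give the same derivative of $L$.

A language has one of these properties if some grammar for it does. A grammar is c-deterministic exactly when it is both weakly c-deterministic and harmonic.

The first definition is the now standard one of [14]. The second is the one printed in [16], and the third is from [15].

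Identifying two nonterminals with equal languages preserves the first two properties. For the first, note that it amounts to $u\backslash L(A)/v=L(B)$ for each rule $A\to\alpha B\beta$ and all $u\in L(\alpha)$, $v\in L(\beta)$. So the convention of [16] that distinct nonterminals generate distinct languages is no restriction.

### 2.2 Double Mirror Languages

Let $\Delta,\Gamma,\Delta',\Gamma'$ be disjoint alphabets, and let $\sharp,\flat,c$ be three further symbols, called *markers*. Take regular sets $U\subseteq\Delta^+$ and $U'\subseteq\Delta'^*$, and nonerasing morphisms $g:\Delta^*\to\Gamma^*$ and $g':\Delta'^*\to\Gamma'^*$. We call
$$W=\{\,u\,\sharp\,g(u)^R\,\flat\,u'\,c\,g'(u')^R \mid u\in U,\ u'\in U'\,\}$$
a *double mirror language*. Let $\pi$ erase every letter outside $\Delta\cup\Delta'$. It maps $W$ bijectively onto $UU'$.

**Lemma 1** *Suppose that $pq\ne\lambda$ and $xp^kyq^kz\in W$ for all $k\ge0$. Then $(p,q)$ lies in $\Delta^+\times\Gamma^+$ or in $\Delta'^+\times\Gamma'^+$.*

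Proof. Each marker occurs once in a string of $W$, so $pq$ contains none. Hence each of $p$ and $q$ is a string over just one of the four alphabets.

Give $\delta\in\Delta$ the weight $|g(\delta)|>0$, letters of $\Gamma$ the weight $-1$, and all other letters the weight $0$. Strings of $W$ have total weight $0$, and therefore so does $pq$. If $pq$ contains a letter of $\Delta\cup\Gamma$, it thus contains letters of both alphabets, and their order gives $p\in\Delta^+$ and $q\in\Gamma^+$. The primed case is the same. □

**Lemma 2** *Given a CFG $H$ and a double mirror language $W$, one can*

1. *decide whether $L(H)\subseteq W$;*
2. *if so, construct a finite automaton for $\pi(L(H))$;*
3. *decide whether $L(H)=W$.*

Proof. We may assume $L(H)\neq\emptyset$.

(1) Let $\mathbb G$ be the direct product of the free groups on $\Gamma$ and $\Gamma'$. Define a morphism $\varphi$ from strings into $\mathbb G$ as follows. It agrees with $g$ on $\Delta$ and with $g'$ on $\Delta'$, inverts each letter of $\Gamma\cup\Gamma'$, and sends all other letters to $1$. Then
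$$W=(U\sharp\Gamma^*\flat\, U'c\,\Gamma'^*)\cap\varphi^{-1}(1).$$
Inclusion of $L(H)$ in the regular set is decidable.

For the other inclusion, choose $y_A\in L(A)$ for each nonterminal $A$. If $\varphi(L(H))=\{1\}$, then $\varphi$ is constant on each $L(A)$, by cancellation in a context of $A$. Thus $\varphi(y_S)=1$, and for each rule $A\to\alpha$, replacing every $B$ in $\alpha$ by $y_B$ gives a string with image $\varphi(y_A)$. Conversely, these finitely many equations imply $\varphi(L(H))=\{1\}$, by induction on derivations. They can be checked in $\mathbb G$.

(2) Apply $\pi$ to the terminals of $H$, and eliminate $\lambda$-rules and useless symbols. If the result were self-embedding, then $H$ would have a derivation $A\Rightarrow^+pAq$ with $p,q$ terminal and $\pi(q)\ne\lambda$. Lemma 1 excludes this, so Chomsky's theorem applies.

(3) Check that $L(H)\subseteq W$ and that $\pi(L(H))=UU'$. □

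### 2.3 Two Examples

An *instance* $I=(U,g_1,g_2)$ consists of a nonempty regular set $U\subseteq s(\Delta-\{s\})^*$, where $s\in\Delta$, and two nonerasing morphisms $g_1,g_2:\Delta^*\to\Gamma^*$. Its set of *solutions* is
$$E_I=\{u\in U\mid g_1(u)=g_2(u)\}.$$
For $u\in U$, the string $u\,\sharp\,g_i(u)^R\flat$ is called a *head of type $i$*. A head has both types exactly when $u\in E_I$.

Our first example is
$$L_I=W_1\cup W_2,\qquad W_i=\{\,h\,a^nc_ib^n\mid h\text{ is a head of type }i,\ n\ge0\,\}.$$
Each $W_i$ is a double mirror language. For a head $h$ whose set of types is $J$,
$$h\backslash L_I=\{a^nc_jb^n\mid j\in J,\ n\ge0\}.$$

An ordinary CFG can generate $W_1$ and $W_2$ separately, without regard to solutions. A c-deterministic grammar cannot, since after a head with both types it needs a nonterminal that generates both $c_1$ and $c_2$. The next two lemmas make this precise.

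**Lemma 3** *If $E_I$ is finite, then $L_I$ has an unambiguous c-deterministic grammar in 2-standard form.*

Proof. Let $\ell\geq 0$ bound the lengths of all solutions. Call a head *short* if its part $u$ has length at most $\ell$. Take a deterministic automaton for $U$ with initial state $q_0$, and write $qu$ for the state reached from $q$ on $u$.

We use the following rules, where $T_\lambda$ is to be omitted:
$$
\begin{array}{ll}
T_{\sigma w}\to\sigma T_w & (\sigma\text{ a letter}),\\
N(q,i,w)\to\delta\;N(q\delta,i,\lambda)\;T_{g_i(\delta)^Rw} & (\delta\in\Delta),\\
N(q,i,w)\to\sharp\,T_w & (q\text{ accepting}),\\
D_J\to aD_JT_b\ \mid\ c_j & (j\in J\subseteq\{1,2\}).
\end{array}
$$
Thus $T_w$ generates $w$, and $N(q,i,w)$ generates the strings $u\sharp g_i(u)^Rw$ with $qu$ accepting.

There is also a nonterminal $[p]$ for each $p\in\Delta^*$ of length at most $\ell$, and for each proper prefix $p$ of a short head. The start symbol is $[\lambda]$, and the remaining rules are
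$$
\begin{array}{ll}
[p]\to\sigma[p\sigma] & (\text{whenever }[p\sigma]\text{ exists}),\\
{[p]}\to\flat\,D_J & (p\flat\text{ a short head with set of types }J),\\
{[p]}\to\delta\;N(q_0p\delta,\,i,\,g_i(p\delta)^R\flat)\;D_{\{i\}} & (p\in\Delta^\ell,\ \delta\in\Delta,\ i=1,2).
\end{array}
$$
Only finitely many nonterminals are reachable. Downward induction on $|p|$ gives $L([p])=p\backslash L_I$, so the grammar generates $L_I$. It is unambiguous, because the next letter and the marker $c_i$ of the sentence determine each rule used.

We check the contexts of each kind of nonterminal.

(a) The only context of $[p]$ is $(p,\lambda)$.

(b) By induction on derivations, every context $(p,z)$ of $N(q,i,w)$ satisfies
$$p\in\Delta^+,\qquad q=q_0p,\qquad wz=g_i(p)^R\flat\,a^nc_ib^n$$
for some $n$, and $z$ contains $c_i$. So $pyz\in L_I$ iff $pyz=pu\,\sharp\,g_i(pu)^R\flat\,a^nc_ib^n$ for some $pu\in U$. This says that $y=u\sharp g_i(u)^Rw$ with $qu$ accepting.

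(c) In a context $(x,z)$ of $T_w$, either $x$ contains $\sharp$ and $z$ contains some $c_i$, or $x$ contains some $c_i$. In both cases only one sentence has prefix $x$ and suffix $z$. So the derivative is $\{w\}$.

(d) A context of $D_J$ has the form $(ha^k,b^k)$ for a head $h$. The set of types of $h$ is exactly $J$. For a short head this holds by construction, and every other head has only one type. So the derivative is $L(D_J)$. □

**Lemma 4** *There is an algorithm that, given $I$ and a CFG $G$ for $L_I$, outputs a finite automaton. If $G$ is harmonic, the automaton accepts $E_I$.*

Proof. Compute one context $(x_A,z_A)$ for each nonterminal $A$. Call $A$ *double* if $x_A\backslash L_I/z_A$ meets both $a^*c_1b^*$ and $a^*c_2b^*$. This is decidable.

Let $K$ be the set of strings in $W_1$ that have a derivation using a double nonterminal. A CFG for $K$ can be constructed from $G$. By Lemma 2(2) we obtain an automaton for $\pi(K)$. Erase the letter $a$ in it and output the result.

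Now let $G$ be harmonic. We show that the output accepts $E_I$.

Suppose that a double nonterminal occurs with context $(x,z)$ in a derivation. By harmonicity, $xy_1z$ and $xy_2z$ are in $L_I$ for some $y_i\in a^*c_ib^*$. Then $x$ contains a whole head, and this head has both types. So every accepted string is a solution.

Conversely, let $u\in E_I$, and let $h$ be its head. Call $A$ *tail-recursive* if $A\Rightarrow^+a^jAb^k$ for some $j,k\ge1$. Choose $n$ larger than the yield length of every derivation tree that repeats no nonterminal along a path. Take a tree for $ha^nc_1b^n$.

This tree contains a tail-recursive nonterminal. Indeed, a loop $A\Rightarrow^+pAq$ produces neither $c_1$ nor $c_2$, so iterating it in a sentence stays within one $W_i$. By Lemma 1, it produces a letter $a$ only if $A$ is tail-recursive. If the tree had no such nonterminal, we could cut out all its loops and keep all $n$ letters $a$, contrary to the choice of $n$.

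Let a tail-recursive $A$ occur in the tree with context $(x,z)$ and yield $y$. Since $xa^jyb^kz\in L_I$ for some $j,k\geq1$, we have $y\in a^*c_1b^*$. Since $h$ has both types, changing $c_1$ to $c_2$ in $y$ gives another member of $x\backslash L_I/z$. By harmonicity $A$ is double. Hence $ha^nc_1b^n\in K$, and $u$ is accepted. □

The second example has no letter that announces the type. Let primes denote a disjoint copy of the alphabet, and put
$$M_I=V_1\cup V_2,\qquad V_i=\{\,h\,(u\,\sharp\,g_i(u)^R)'\mid h\text{ is a head of type }i,\ u\in U\,\}.$$
Each $V_i$ is a double mirror language, with $c=\sharp'$.

**Lemma 5** *(1) If $E_I=\emptyset$, then $M_I$ has an unambiguous c-deterministic grammar in 2-standard form. (2) If $E_I$ is not regular, then $M_I$ is inherently ambiguous.*

Proof. (1) Use the rules for $N$ and $T$ from Lemma 3, their primed copies, and
$$S\to s\;N(q_0s,\,i,\,g_i(s)^R\flat)\;N'(q_0,i,\lambda)\qquad(i=1,2).$$
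The grammar generates $M_I$. It is unambiguous because $V_1\cap V_2=\emptyset$.

Every context of a nonterminal other than $S$ contains either the whole head, which ends in $\flat$, or the whole primed part, which begins with $s'$. As there are no solutions, either part determines $i$. So the derivative of $M_I$ by this context equals that of $V_i$. Computing as in (b) and (c) of Lemma 3, it is the language of the nonterminal.

(2) The set $E_I$ is nonempty. Let $h$ be the head of a solution. If $M_I$ had an unambiguous grammar, then so would its intersection with the regular set $h\Sigma^*$, namely
$$\{\,h\,(u\,\sharp\,g_i(u)^R)'\mid u\in U,\ i=1,2\,\}.$$

In a grammar for this language, each nonterminal produces $\sharp'$ either always or never. One that never does generates a finite set. This is because any one of its contexts fixes an entire side of $\sharp'$, which bounds the length of the other side.

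Substituting these finite sets gives an unambiguous linear grammar with rules $A\to pBq$ and $A\to p\sharp'q$. Read each rule as an edge labelled $p$, leading to $B$ or to a final state. For $u\in U$, the number of accepting paths labelled $hu'$ is one if $u\in E_I$ and two otherwise. In a finite automaton, the strings with at least two accepting paths form a regular set. So $E_I$ would be regular. □

## 3 Learning CFGs

### 3.1 Learning Protocols

A *membership query* asks whether a string is in the target language $L$. An *equivalence query* submits a CFG $H$, called a *conjecture*. The answer is *yes* if $L(H)=L$, and otherwise a string on which the two languages differ.

An algorithm *learns* a class from an *extended teacher* if, for every target in the class and every valid choice of answers, it halts with a CFG for the target. We count this output as a conjecture.

The algorithm is *proper* if, on targets in the class, every conjecture generates a language of the class. This is a weak requirement, since the conjectured grammar itself may have any form.

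An algorithm runs in *polynomial time* if, at every moment, the time used is bounded by a polynomial in two quantities: the size of a smallest grammar of the relevant kind for the target, and the length of the longest counterexample so far.

C-deterministic grammars in 2-standard form are learnable in polynomial time from an extended teacher [14, 16].

### 3.2 Simulating the Teacher

An extended teacher answers undecidable questions in general, and a learner might use it as an oracle. An undecidability result about grammars therefore does not by itself limit the learner. We need targets for which the teacher can be simulated.

**Lemma 6** *Given $I$, all membership and equivalence queries about $L_I$ can be answered effectively.*

Proof. Membership is clear. We have $L(H)=L_I$ iff every string of $L(H)$ contains $c_1$ or $c_2$, and $L(H)\cap\Sigma^*c_i\Sigma^*=W_i$ for $i=1,2$. This is decidable by Lemma 2. If the answer is negative, exhaustive search finds a counterexample. □

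For $M_I$ a weaker statement is enough.

**Lemma 7** *There is a semi-decision procedure on pairs $(I,H)$ that accepts only if $L(H)=M_I$, and that does accept if $L(H)=M_I$ and $E_I=\emptyset$.*

Proof. Let $\varphi_i$ be the morphism of Lemma 2 for $V_i$. A string of $M_I$ lies in $V_i$ iff its $\varphi_i$-image is $1$.

For a finite set $Z\subseteq\mathbb G$, annotate each nonterminal node of a derivation tree of $H$ by a pair $(e_1,e_2)$. If the yields of this node and of all nonterminal nodes below it have $\varphi_i$-images in $Z$, then $e_i$ is the $\varphi_i$-image of the node's yield. Otherwise $e_i=\bot$. The annotation of a node is computable from its rule and the annotations of its children. So we obtain a finite annotated grammar.

Let $H_i$ generate the yields of the trees with $e_i=1$ at the root. The procedure tries every finite $Z$ in turn. It accepts if every tree has $e_1=1$ or $e_2=1$ at the root, and $L(H_i)=V_i$ for $i=1,2$. These conditions are decidable, by emptiness tests and Lemma 2. They imply $L(H)=M_I$.

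Now suppose that $L(H)=M_I$ and $E_I=\emptyset$. We claim that, over all trees with yield in $V_1$, the yields of a given nonterminal $A$ have at most two $\varphi_1$-images.

Otherwise, take three occurrences of $A$, in sentences $x_jy_jz_j\in V_1$ $(j=1,2,3)$, with the $\varphi_1(y_j)$ distinct. For $j\ne k$ the sentence $x_jy_kz_j$ is not in $V_1$, so it is in $V_2$. From $x_2y_1z_2\in V_2$ and $x_2y_3z_2\in V_2$ we get $\varphi_2(y_1)=\varphi_2(y_3)$. Since $x_1y_3z_1\in V_2$, it follows that $x_1y_1z_1\in V_2$. This contradicts $V_1\cap V_2=\emptyset$.

The same holds with the indices $1$ and $2$ exchanged. The procedure accepts once $Z$ contains these finitely many images. □

### 3.3 Producing Hard Instances

Fix a deterministic Turing machine with an undecidable halting problem.

**Lemma 8** *From an input $e$ one can compute instances $I(e)$ and $I^*(e)$, over alphabets independent of $e$, with the following properties. If the machine does not halt on $e$, neither instance has a solution. If it halts, then $E_{I(e)}$ is finite and nonempty, and $E_{I^*(e)}$ is not regular.*

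Proof. Take the usual string rewriting system for the machine [13], over an alphabet $\Omega$. Its rules $l\to r$ have nonempty sides. They simulate the computation and, after halting, erase the tape. The initial word $w_e$ derives a fixed word $w_f$ iff the machine halts on $e$. Since the machine is deterministic, there are only finitely many such derivations.

Let $\diamond$ be a new symbol. The letters of $\Delta$ and their images are:

| letter | $g_1$ | $g_2$ |
|---|---|---|
| $s$ | $\diamond$ | $\diamond\,w_e\,\diamond$ |
| $\hat\omega$, for $\omega\in\Omega\cup\{\diamond\}$ | $\omega$ | $\omega$ |
| a rule $l\to r$ | $l$ | $r$ |
| $f$ | $w_f\diamond\diamond$ | $\diamond$ |

With $\Pi$ the set of rule letters, put $U=s(\hat\Omega^*\Pi\,\hat\Omega^*\hat\diamond)^*f$. A string of $U$ lists rewriting steps $v_1\to\bar v_1,\dots,v_k\to\bar v_k$. Its two images are
$$\diamond v_1\diamond\cdots\diamond v_k\diamond w_f\diamond\diamond
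\qquad\text{and}\qquad
\diamond w_e\diamond\bar v_1\diamond\cdots\diamond\bar v_k\diamond\diamond .$$
These are equal iff the steps form a derivation of $w_f$ from $w_e$. This gives $I(e)$.

For $I^*(e)$, add letters $m_1,m_2$ to $\Delta$ and a letter $t$ to $\Gamma$. Put $g_i(m_j)=t$ if $i=j$, and $g_i(m_j)=tt$ otherwise. Replace $U$ by $U\{m_1,m_2\}^*$. The solutions are now the strings $uv$ where $u\in E_{I(e)}$ and $v$ has equally many letters $m_1$ and $m_2$. This set is empty or nonregular. □

### 3.4 Impossibility of Proper Learning

Let $\Sigma$ be a fixed alphabet containing all letters of the languages $L_I$ and $M_I$ for these instances. Let $\mathcal C$ be the class of languages over $\Sigma$ that have an *unambiguous* c-deterministic grammar in 2-standard form. We state the theorems for $\mathcal C$, so they apply to learners for any larger class.

**Theorem 9** *No algorithm learns $\mathcal C$ from an extended teacher and always outputs a harmonic grammar. In particular, none always outputs a c-deterministic grammar.*

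Proof. Suppose there is such an algorithm. Given $e$, run it on the target $L_{I(e)}$, answering its queries by Lemma 6. The set $E_{I(e)}$ is finite whether or not the machine halts, so the target is in $\mathcal C$ by Lemma 3.

The algorithm therefore halts with a harmonic grammar for the target. Lemma 4 turns this grammar into a finite automaton for $E_{I(e)}$. Testing the automaton for emptiness decides whether the machine halts on $e$, a contradiction. □

**Theorem 10** *Let $\mathcal H$ be a recursively enumerable set of CFGs containing a grammar for every language in $\mathcal C$. Then*

1. *some member of $\mathcal H$ generates a language that is not harmonic, and hence not c-deterministic;*
2. *some member of $\mathcal H$ generates an inherently ambiguous language.*

Proof. Write $I=I^*(e)$.

(1) Suppose that every member of $\mathcal H$ generates a harmonic language. If the machine does not halt on $e$, then $L_I\in\mathcal C$ by Lemma 3, so some $H\in\mathcal H$ generates $L_I$. If it halts, then $E_I$ is not regular. By Lemma 4, $L_I$ is then not harmonic, so no such $H$ exists.

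The condition $L(H)=L_I$ is decidable by Lemma 6. Hence the nonhalting inputs are recursively enumerable, a contradiction.

(2) Suppose that no member of $\mathcal H$ generates an inherently ambiguous language. If the machine does not halt on $e$, then by Lemma 5(1) the procedure of Lemma 7 accepts $(I,H)$ for some $H\in\mathcal H$. If it halts, then by Lemma 5(2) no member of $\mathcal H$ generates $M_I$, so no such pair is accepted. Again the nonhalting inputs are recursively enumerable. □

**Theorem 11** *Let $\mathcal A$ be any algorithm that learns $\mathcal C$ from an extended teacher. On some finite target, $\mathcal A$ conjectures a language that is not harmonic. On some finite target, it conjectures an inherently ambiguous language.*

*Consequently, no class between $\mathcal C$ and the harmonic languages has a proper learner. This includes the class of c-deterministic languages.*

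Proof. Consider all runs of $\mathcal A$ on nonempty finite targets $F\subseteq\Sigma^+$, up to and including the first correct conjecture. Let $\mathcal H$ be the set of conjectures made in them. It is recursively enumerable, since we can enumerate the sets $F$ and check whether a proposed counterexample is valid.

Let $L\in\mathcal C$. Run $\mathcal A$ on $L$ until it first makes a correct conjecture $H$. Let $F$ consist of one string of $L$, together with all strings of $L$ that have appeared so far as membership queries or counterexamples. Every answer given before $H$ was proposed is also valid for $F$. Hence $H\in\mathcal H$, and Theorem 10 applies to $\mathcal H$.

Finally, every such $F$ is itself in $\mathcal C$. Take a nonterminal $[p]$ generating $p\backslash F$ for each proper prefix $p$ of a string of $F$, with the evident right-linear rules. Its only context is $(p,\lambda)$. So $\mathcal A$ is not proper. □

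### 3.5 Time Efficiency

We now return to the extended teacher and ask whether both halves of c-determinism are needed for polynomial time.

Let FIX be the following problem. Given $\ell\geq1$, learn a nonempty set $K\subseteq\{0,1\}^\ell$ accepted by an unknown nondeterministic finite automaton of size $m$. Membership and equivalence queries are allowed, and conjectures may be any polynomial time recognizers.

Angluin and Kharitonov [3] proved that nondeterministic automata are not predictable in polynomial time with membership queries, if any one of the following is intractable: testing quadratic residuosity, inverting RSA, or factoring Blum integers. An exact learner yields a predictor [2], and strings can be padded to a common length. Under any of these assumptions, FIX therefore has no algorithm polynomial in $m$ and $\ell$.

Write the automaton as a right-linear grammar with nonterminals $A_1,\dots,A_r$ and start symbol $A_1$. Each $A_j$ generates strings of a single length.

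**Theorem 12** *If weakly c-deterministic grammars in 2-standard form are learnable in polynomial time from an extended teacher, then FIX is solvable in polynomial time.*

Proof. For a key $k\in\{0,1\}^t$, let
$$L_k=0K\ \cup\ \bigcup_{j=1}^r 1\,k\,1^j\,0\,L(A_j).$$
Generate the prefixes $0$ and $1k1^j0$ by a tree of new right-linear nonterminals. Each new nonterminal generates the derivative by the prefix leading to it. Also $L(A_j)=1k1^j0\backslash L_k$. So $L_k$ has a weakly c-deterministic grammar of size $O(m+t)$.

Simulate the learner as follows. Answer a membership query $0w$ by asking whether $w\in K$, and answer all other membership queries with *no*. For a conjecture $H$, submit $\{w\in\{0,1\}^\ell\mid 0w\in L(H)\}$. Stop if this is correct. Otherwise return $0w$, where $w$ is the counterexample. The simulation does not depend on $k$ or $t$.

Let $T(t)$ be the learner's time bound for the targets $L_k$ with $|k|=t$, when counterexamples have length $\ell+1$. It is polynomial in $m+t+\ell$. So $2^t>T(t)+1$ for some $t=O(\log(m+\ell))$.

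Consider the first $T(t)+1$ steps of the learner. There is a key $k$ such that no membership query made in these steps begins with $1k$. Up to that point the simulation is a valid run on $L_k$. The learner must therefore conjecture $L_k$ within $T(t)$ steps, unless the simulation has already stopped. Either way we have found $K$. □

**Theorem 13** *If harmonic grammars with right-hand sides of length at most five are learnable in polynomial time from an extended teacher, then FIX is solvable in polynomial time.*

Proof. Let
$$L=\{uv\mid u,v\in\{0,1\}^\ell,\text{ and } u\ne v\text{ or }u\in K\}.$$
Let $X_j$ generate $\{0,1\}^j$ by right-linear rules, with $X_0$ omitted. Then $L$ is generated by
$$S\to A_1A_1,\qquad S\to X_{p-1}\,\sigma\,X_{\ell-1}\,\tau\,X_{\ell-p}\quad(1\le p\le\ell,\ \{\sigma,\tau\}=\{0,1\}).$$

Every nonterminal other than $S$ generates strings of one length $d$. Each of its contexts contains either two opposite bits at distance $\ell$, or an entire half that belongs to $K$. In both cases the derivative is $\{0,1\}^d$. So the grammar is harmonic, and its size is $O(m+\ell)$.

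A membership query about $L$ needs at most one query about $K$. For a conjecture $H$, submit $\{u\in\{0,1\}^\ell\mid uu\in L(H)\}$. Stop if this is correct, and otherwise turn the counterexample $u$ into $uu$. This is a valid run on $L$, so it finds $K$ in polynomial time. □

### 3.6 Implications

**Corollary 14** *No recursive function bounds the size of a smallest harmonic grammar for a language in $\mathcal C$ in terms of the size of a smallest CFG for it.*

Proof. We can compute a CFG for $L_{I(e)}$. Given a recursive bound, we could list finitely many grammars, one of which is a harmonic grammar for $L_{I(e)}$. Use Lemma 6 to keep those that generate $L_{I(e)}$, and apply Lemma 4 to each. Take one string from each resulting automaton that accepts any. The machine halts on $e$ iff one of these strings is a solution, which would decide the halting problem. □

**Corollary 15** *It is undecidable whether a CFG in 2-standard form is c-deterministic, and whether it generates a c-deterministic language.*

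Proof. Apply the construction of Lemma 3 to $I^*(e)$ with $\ell=0$. It always generates $L_{I^*(e)}$. If the machine does not halt on $e$, the grammar is c-deterministic. Otherwise its language is not even harmonic, by Lemma 4. □

## 4 Discussions

We have shown that the extended teacher of [14, 16] is necessary. Its conjectures cannot be confined to c-deterministic languages, nor to unambiguous ones, and the learner cannot be required to finish with a c-deterministic grammar.

Theorem 12 also corrects a statement in [16]. With the definition printed there, its polynomial time theorem (Theorem 8) would break the cryptographic assumptions above. The gap is in its Lemma 6: a positive counterexample contains some context of a missing nonterminal, but possibly not one that determines it. Under the definition of [14] every context does, and the argument goes through.

Weak c-determinism is a one-context case of the finite context property [6]. Grammars with that property and its extensions are identifiable in the limit from positive data and membership queries [6, 12]. Theorem 12 shows that, under the same assumptions, these results cannot be strengthened to polynomial time exact learning.

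The closest earlier work that we know is by Kanazawa and Kappé [11]. They prove that equivalence of congruential grammars is decidable, and ask whether Clark's algorithm can be made proper. We have answered the corresponding question for the dual, context-based class. Our proofs do not settle theirs.

Several of the tools are classical. Hopcroft [9] showed that equivalence of an arbitrary CFG with certain fixed unbounded languages is decidable, and Lemma 2 is a uniform result of that kind. Reductions from correspondence problems to inherent ambiguity go back to Ginsburg and Ullian [7]. Corollary 14 follows the pattern of Hartmanis [8]. The repeated input in Theorem 13 is a device of [3].

The results have limits. Theorems 10 and 11 concern conjectures written as CFGs, and say nothing about arbitrary programs. Theorem 13 uses three nonterminals in one rule, so polynomial time learnability of harmonic grammars in 2-standard form is left open. We also do not know whether equivalence of two c-deterministic grammars is decidable.
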